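\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lie}{\mathcal L}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\od}{\mathrm{od}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{Resonance and Last Iterate Convergence in Overparameterized GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much damping the Implicit Update, Predictive Methods, Consensus Optimization and Optimistic Mirror Descent dynamics need in a bilinear game between smooth two-layer networks of width $m$. The answer depends on integer relations among the singular values of the linearized game. If these values are distinct and miss every relation of order at most four by $\Delta$ at initialization, damping of order $1/(m+m^2\Delta)$ gives exact linear convergence of the last iterate. This is sharp for a game with singular values in ratio $1:2$, where less damping makes the error grow by an unbounded factor. In that game the threshold is $m^{-3/2}$ for independent initial weights and $m^{-1}$ for orthogonal ones.
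\end{abstract}

\section{Introduction}

A wide network is nearly linear in its weights, and its training is governed by the Neural Tangent Kernel (NTK) \cite{jacot}. Du \cite{du} used this to carry the bilinear analysis of Liang and Stokes \cite{liang} over to wide GANs, showing that Implicit Update (IU) and Predictive Methods (PM) reach a neighborhood of the optimum that shrinks with the width. In both papers the game enters only through its largest and smallest singular values. Does anything else about the spectrum affect how wide the networks have to be?

We show that it does. The singular values are the frequencies at which the players circle the optimum. When one frequency is twice another, the small movements of the kernel can feed the oscillation. The dynamics must overcome this with their damping $\gamma$. This is the step size for IU and Optimistic Mirror Descent (OMD), the prediction step for PM, and the penalty weight for Consensus Optimization (CO). Our results hold for all four dynamics:

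\begin{center}
\begin{tabular}{lll}
Setting & Sufficient $\gamma$ & Matching example\\ \hline
any frequencies & $m^{-1}$ & Theorem \ref{exact}\\
distinct frequencies, resonance gap $\Delta$ & $(m+m^2\Delta)^{-1}$ & Theorem \ref{near} ($\Delta\to0$)\\
distinct frequencies, nondegenerate i.i.d.\ weights & $m^{-3/2}$ & Theorem \ref{near}\\
linear discriminator, almost every game & $m^{-N}$, any $N$ &
\end{tabular}
\end{center}

Almost every game has $\Delta$ of order one, so width $\gamma^{-1/2}$ suffices. Yet one game with condition number $2$ needs width $\gamma^{-2/3}$, and the same game needs width $\gamma^{-1}$ once the initial weights are orthogonalized. The sampling error of the initial kernel helps, because it moves the game off resonance.

Our networks have two layers and smooth activations, and constants depend on the game. The lower bounds show that the error becomes arbitrarily large, which rules out any convergence estimate that is uniform in the width. They do not show that the iterate never returns.

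\section{Brief Overview of Du's Approach}

Du writes the utility as a bilinear form plus a remainder. For deep networks whose weights are assumed to stay near initialization, a lemma of Liao et al.\ \cite{liao} bounds the gradient of the remainder by $\alpha=\tilde O(m^{-1/6})$. With a small step $\eta$, the bilinear part of IU contracts by $1-\Theta(\eta^2)$ and the remainder adds at most $\eta\alpha$. The argument therefore reaches a neighborhood of radius $O(\alpha/\eta)$.

Exact convergence for wide networks is proved in \cite{balaji} for a regularized linear discriminator, and in \cite{patel} for utilities that are strongly convex-concave in the outputs. These proofs also compare the size of the error with the strength of the contraction. The kernel of a smooth network typically moves by order $1/m$ \cite{dyer,huang}, so such a comparison cannot be expected to work below $\gamma=1/m$. We keep Du's separation into a linear part and an error, and compute what the error adds up to over many rotations.

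The tools for this are classical: averaging and normal forms \cite{svm}, and time reversal \cite{sevryuk}. Instability through resonance is familiar from mechanics and from interacting waves in plasmas \cite{wse}. In min-max optimization, small non-bilinear terms are known to create spurious cycles \cite{grimmer,hsieh}. Flokas et al.\ \cite{flokas} introduced hidden bilinear games and found a conserved energy when each output has its own parameters. In our example the outputs of the generator share a layer. What we add is the dependence of the threshold on width and resonance.

\section{Last Iterate Results}

Let $\phi,\psi:\mathbb R^d\to\mathbb R^n$ be $C^\infty$, let $C$ be invertible, and let
$$f(\theta)=\frac1{\sqrt m}\sum_{j=1}^m s_j\phi(\theta_j),\qquad g(\omega)=\frac1{\sqrt m}\sum_{j=1}^m s_j'\psi(\omega_j),\qquad U=(f-f_*)^TC(g-g_*),$$
with fixed signs $s_j,s_j'$. A two-layer network evaluated on finitely many inputs has this form, whether one or both layers are trained. Write $z=(\theta,\omega)$ and call $x=(u,v)=(f-f_*,g-g_*)$ the \emph{error}. Any point with $x=0$ is a Nash equilibrium. Set
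$$J=\begin{bmatrix}0&-C\\C^T&0\end{bmatrix},\qquad V=(-\nabla_\theta U,\nabla_\omega U)=Dx^TJx,\qquad G=Dx\,Dx^T=\diag(K,L),$$
so $K$ and $L$ are the two tangent kernels. A superscript $+$ or $-$ denotes the value at the next or previous step. The dynamics are
\begin{align*}
\text{IU: }&z^+=z+\eta V(z^+), &\text{PM: }&z^+=z+\eta V(z+\gamma V(z)),\\
\text{OMD: }&z^+=z+2\eta V(z)-\eta V(z^-), &\text{CO: }&z^+=z+\eta V(z)-\tfrac12\eta\gamma\nabla|V|^2(z).
\end{align*}
We take $0<\eta\le\gamma$, with $\gamma=\eta$ for IU and OMD. The IU equation is solved by fixed point iteration from $z$, and OMD starts with one PM step. Throughout, $\eps=1/m$ and $h=\eps+\gamma$.

We assume the following about the initialization. The signs are uniform and independent of each other and of $z_0$. With probability tending to one, all initial neurons lie in a fixed compact set. Finally, $G(z_0)$ tends in probability to a positive definite $G_\infty$.

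The \emph{frequencies} $\nu(G)=(\nu_1,\dots,\nu_n)$ are the singular values of $K^{1/2}CL^{1/2}$. They are also the nonzero singular values of the linearized game $Df^TC\,Dg$. The \emph{resonance gap} is
$$\Delta(G)=\min\{|k\cdot\nu(G)|:k\in\mathbb Z^n,\ 0<|k|_1\le4\},\qquad \Delta=\Delta(G(z_0)).$$

Our first lemma sums oscillating terms. Regard $\nu$ as a diagonal matrix, take a singular value decomposition $K^{1/2}CL^{1/2}=O_1\nu O_2^T$, and put
$$X=\nu^{1/2}O_1^TK^{-1/2}u,\quad Y=\nu^{1/2}O_2^TL^{-1/2}v,\quad Z=X+iY,\quad I_l=|Z_l|^2/2.$$
Near a $G$ with distinct frequencies, these coordinates can be chosen smoothly in $G$. The flow $\dot x=GJx$ becomes $\dot Z_l=i\nu_lZ_l$. Let $\Lie_0$ denote differentiation along it.

A polynomial $P$ in $x$ decomposes as $\sum_kP_k$, where $P_k$ collects the monomials $Z^p\bar Z^q$ with $p-q=k$. Its \emph{mean} $P_0$ is its average over the phases of the $Z_l$. If the mean is zero and no divisor vanishes, then
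$$\hat P=\sum_{k\ne0}\frac{P_k}{i\,k\cdot\nu}\qquad\text{satisfies}\qquad \Lie_0\hat P=P.$$
The reflections $u\mapsto-u$ and $v\mapsto-v$ preserve the mean and reverse $\Lie_0$. Hence $P\mapsto\hat P$ turns odd into even for either reflection. Call $P$ \emph{split} if it is the sum of a polynomial odd in $u$ and one odd in $v$. A split polynomial has mean zero for every $G$.

\begin{lemma}\label{avg}
Let $P(\sigma,G,x)$ be a polynomial in $x$ of mean zero that vanishes to order $r$ at $x=0$, with coefficients bounded in $C^1$ as functions of $G$ and a parameter $\sigma$. Suppose $x$ is bounded and, on a ball containing $G$ and $G^+$, the frequencies are uniformly separated and all divisors in $\hat P$ have modulus at least $b$, where $b=O(1)$. If
$$\sigma^+-\sigma=O(\eta h),\qquad G^+-G=O(\eta hb),\qquad x^+-x=\eta GJx+O(\eta h|x|),$$
then
$$\hat P=O(|x|^r/b),\qquad \hat P^+-\hat P=\eta P+O(\eta h|x|^r/b).$$
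Without the factor $|x|$ in the hypothesis, the conclusion holds with $r=0$.
\end{lemma}

\begin{proof}
The derivatives of $\hat P$ in $\sigma$ and $G$ are $O(|x|^r/b)$ and $O(|x|^r/b^2)$, so changing these two arguments costs $O(\eta h|x|^r/b)$. For the change in $x$, apply Taylor's formula, $\Lie_0\hat P=P$ and $\eta\le h$.
\end{proof}

A neuron moves by order $\sqrt\eps$, in a direction that depends on its sign. We next choose coordinates in which only whole powers of $\eps$ appear. Fix a cube $Q$ whose interior contains the compact set above. We describe the generator by two functions $a,\beta\in C^d(Q,\mathbb R^d)$ through
$$\theta_j=a(\theta_{j,0})+s_j\sqrt\eps\,\beta(\theta_{j,0}),$$
starting from $a=\mathrm{id}$ and $\beta=0$. We do the same for the discriminator and stack the two blocks. This defines a linear map $E$ from $\xi=(a,\beta)$ to $z$. Let
$$\Lambda_0F=\eps\sum_jF(\theta_{j,0}),\qquad \Lambda_1F=\sqrt\eps\sum_js_jF(\theta_{j,0}),$$
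with $\omega_{j,0}$ and $s_j'$ used on discriminator blocks. Clearly $\Lambda_0$ is bounded on $C^d(Q)$.

\begin{lemma}\label{signs}
Given initial neurons in the compact set, the norm of $\Lambda_1$ on $C^d(Q)$ satisfies $\mathbb E\|\Lambda_1\|^2=O(1)$.
\end{lemma}

\begin{proof}
Multiply $F$ by a fixed cutoff, supported inside $Q$ and equal to $1$ on the compact set. Its Fourier series $\sum c_\ell e_\ell$ satisfies $\sum(1+|\ell|^2)^d|c_\ell|^2=O(\|F\|^2)$. By Cauchy--Schwarz, $\|\Lambda_1\|^2=O(\sum_\ell(1+|\ell|^2)^{-d}|\Lambda_1e_\ell|^2)$, and $\mathbb E|\Lambda_1e_\ell|^2=1$.
\end{proof}

For smooth $F$, define $F^\ev$ and $F^\od$ by $F(a\pm\sqrt\eps\beta)=F^\ev\pm\sqrt\eps F^\od$. They have Taylor expansions in $\eps$ to every order, beginning with
$$F^\ev=F(a)+\tfrac\eps2D^2F(a)[\beta,\beta]+O(\eps^2),\qquad F^\od=DF(a)[\beta]+O(\eps).$$
The coefficients are polynomial in $\beta$. By the chain rule, the expansions hold together with their derivatives in $\xi$, uniformly on bounded subsets of $C^d(Q)$.

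Let $\Phi=(\phi,\psi)$, $\Gamma=\diag(D\phi^T,D\psi^T)$, $\kappa=\Gamma^T\Gamma$ and $\Pi p=(\eps\Gamma^\od p,\Gamma^\ev p)$. Substitution gives
$$x=\Lambda_1\Phi^\ev+\Lambda_0\Phi^\od-(f_*,g_*),\qquad G=D_\xi x\,\Pi=\Lambda_0\kappa^\ev+\eps\Lambda_1\kappa^\od,\qquad V=E\,\Pi Jx.$$
We can therefore run the dynamics on $\xi$ with the field $\mathcal V=\Pi Jx$. Treating $x$ as a separate variable, let $\Lie$ denote differentiation along
$$\dot a=\eps\Gamma^\od Jx,\qquad\dot\beta=\Gamma^\ev Jx,\qquad \dot x=(\Lambda_0\kappa^\ev+\eps\Lambda_1\kappa^\od)Jx.$$
The following quantities are constant along this flow when $\eps=0$:
$$\bar G=\Lambda_0\kappa(a),\qquad \zeta=\beta-\Gamma(a)\bar G^{-1}x,\qquad\sigma=(a,\zeta),\qquad H=\tfrac12x^T\bar G^{-1}x.$$

In the coordinates $(\sigma,x)$, expand $\Lie=\Lie_0+\eps\Lie_1+\cdots$. Here $\Lie_0$ belongs to the flow $\dot x=\bar GJx$. Every $\Lie_j$ is a vector field polynomial in $x$, and the remainder after order $N$ is $O(\eps^{N+1}|x|)$. Since $Jx=(-Cv,C^Tu)$, every generator component of $\Lie_j$ is linear in $v$ and every discriminator component is linear in $u$. It follows that
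\begin{equation}\label{split}
\Lie_1a,\ \Lie_1\zeta,\ \Lie_1H\ \text{ are split, of degrees at most }2,\,3,\,4.
\end{equation}
They vanish at $x=0$ to orders at least $1,1,2$.

\begin{lemma}\label{step}
Suppose $\gamma$ and $\eps$ are small. While $\xi$, $\|\Lambda_1\|$ and $\bar G^{-1}$ stay bounded, all four dynamics satisfy
\begin{align*}
x^+-x&=\eta\Lie x+O(\eta\gamma|x|),\qquad\qquad \sigma^+-\sigma=\eta\Lie\sigma+O(\eta\gamma\eps|x|),\\
H^+-H&=\eta\Lie H-\eta(\gamma-\eta/2)(Jx)^T\bar GJx+O(\eta\gamma h|x|^2).
\end{align*}
\end{lemma}

\begin{proof}
For a displacement $e=(e_a,e_\beta)$, let $\|e\|_*=\|e_a\|/\eps+\|e_\beta\|$. At $\eps=0$, the map $\Pi$ depends only on $a$, and $x$ is affine in $\beta$. Hence
\begin{equation}\label{star}
\|\Pi p\|_*=O(|p|),\qquad D\Pi[e]=O(\eps\|e\|_*),\qquad D_\xi^2x[e,e]=O(\eps\|e\|_*^2).
\end{equation}
We claim that for some vector $q=J\bar GJx+O(h|x|)$,
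\begin{equation}\label{common}
\xi^+-\xi=\eta\Pi(Jx+\gamma q)+O(\eta\gamma\eps|x|).
\end{equation}

For IU and PM the step is $\eta\mathcal V(\xi+e)$, with $e=\xi^+-\xi$ and $e=\gamma\mathcal V(\xi)$ respectively. For OMD it is $2\eta\mathcal V(\xi)-\eta\mathcal V(\xi-e)$, with $e=\xi-\xi^-$. In each case
$$\|e\|_*=O(\gamma|x|),\qquad e=\gamma\mathcal V(\xi)+O(\gamma^2|x|).$$
For IU this holds because the implicit equation is a contraction. For OMD it follows from $|x^-|\le2|x|$. That inequality propagates by induction, since it gives $|x^+-x|=O(\eta|x|)\le|x|/2$. By \eqref{star},
$$\mathcal V(\xi\pm e)-\mathcal V(\xi)=\pm\Pi JD_\xi x[e]+O(\gamma\eps|x|),$$
which proves \eqref{common} with $q=JD_\xi x[e]/\gamma$.

For CO, let $S$ negate the generator block. Then $\frac12\nabla|V|^2=S\,DV[SV]$, and $S$ commutes with $E,\Pi,G$ and anticommutes with $J$. So $-S\,D\mathcal V[S\mathcal V]=\Pi JGJx+O(\eps|x|^2)$, which again gives \eqref{common}.

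By \eqref{star} and \eqref{common}, the increment of $(a,\beta,x)$ is
$$\eta\Lie(a,\beta,x)+\eta\gamma\,(0,\Gamma(a)q,\bar Gq)+O(\eta\gamma\eps|x|).$$
The middle term lies in the kernel of $D\zeta$. Every second order term in the increment of $\zeta$ contains $a^+-a=O(\eta\eps|x|)$. This proves the first two statements. In the increment of $H$, the middle term contributes $\eta\gamma x^Tq$, and the second order terms contribute $\frac12\eta^2(Jx)^T\bar GJx+O(\eta^2h|x|^2)$. The last statement follows from $J^T=-J$.
\end{proof}

\subsection{Convergence Above the Threshold}

\begin{theorem}\label{upper}
Suppose the frequencies of $G_\infty$ are distinct. For every $\rho>0$ there are $A,c>0$ such that, for large $m$ and with probability at least $1-\rho$, the following holds. Whenever
$$\frac{A}{m+m^2\Delta}\le\gamma\le\frac1A,$$
each of the four dynamics converges to a Nash equilibrium, and $|x_t|\le Ae^{-c\eta\gamma t}|x_0|$ for all $t$. If the frequencies are not distinct, the same holds for $A/m\le\gamma\le1/A$.
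\end{theorem}

\begin{proof}
By Lemma \ref{signs}, we may assume that $\|\Lambda_1\|$, and hence $|x_0|$, is at most a constant depending on $\rho$. We may also assume that $G(z_0)$ is close to $G_\infty$. Choose $r_0>0$ so that $\|\sigma-\sigma_0\|\le2r_0$ keeps $\bar G$ in a small fixed ball around $G_\infty$. We prove by induction that
$$\|\sigma_t-\sigma_0\|\le r_0,\qquad H_t\le3H_0.$$
Lemma \ref{step} applies to a step from such a point, with constants independent of $A$.

Let $\mu=A^{-1/2}$. It is enough to find $\tilde\sigma=\sigma+O(\mu)$ and $\tilde H=H+O(\mu|x|^2)$ with
\begin{equation}\label{goal}
\tilde\sigma^+-\tilde\sigma=O(\mu\eta\gamma|x|),\qquad \tilde H^+-\tilde H\le-c_1\eta\gamma|x|^2,
\end{equation}
where $c_1>0$ is independent of $A$. Indeed, for large $A$ we then have $H/2\le\tilde H\le3H/2$, so $H_t\le3H_0e^{-2c\eta\gamma t}$. This gives $\sum_t\eta\gamma|x_t|=O(1)$ and $\|\sigma_t-\sigma_0\|=O(\mu)<r_0$, which closes the induction. The steps are summable, so $z_t$ converges to a point with $x=0$.

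\emph{Case 1: $\eps\le2\mu\gamma$.} Take $\tilde\sigma=\sigma$ and $\tilde H=H$. We have $\Lie\sigma=O(\eps|x|)$, $\Lie H=O(\eps|x|^2)$ and $\gamma-\eta/2\ge\gamma/2$, so Lemma \ref{step} gives \eqref{goal}. This case does not use distinctness, and it proves the last sentence of the theorem.

\emph{Case 2: $\eps>2\mu\gamma$.} The hypothesis $\gamma\ge A\eps^2/(\eps+\Delta)$ now gives
\begin{equation}\label{small}
\eps\le\mu\Delta,\qquad \eps h/\Delta=O(\mu\gamma).
\end{equation}
The kernel $\bar G$ moves too quickly for Lemma \ref{avg} to apply with $b$ of order $\Delta$, so we first remove its oscillation. By \eqref{split}, $\Lie_1a$ has degree at most two. Its divisors are bounded below because the frequencies are distinct. Put $\tilde a=a-\eps\widehat{\Lie_1a}$, with the hat taken at $\bar G$, and put $\tilde G=\Lambda_0\kappa(\tilde a)$. Lemmas \ref{avg} and \ref{step} show that $\tilde G=\bar G+O(\eps)$, and that the increments of $\tilde a$ and $\tilde G$ are
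\begin{equation}\label{Gdrift}
O(\eta\eps h|x|)=O(\mu\Delta\,\eta\gamma|x|).
\end{equation}

Choose a small $c_0$ so that $\Delta(G)\ge\Delta/2$ within distance $2c_0\Delta$ of $G(z_0)$. Add $\|\tilde G_t-G(z_0)\|\le c_0\Delta$ to the induction hypothesis. Now define
$$\tilde\zeta=\zeta-\eps\widehat{\Lie_1\zeta},\qquad\tilde H=H-\eps\widehat{\Lie_1H},$$
with the hats taken at $\tilde G$. This is allowed because split polynomials have mean zero for every kernel. By \eqref{Gdrift}, Lemma \ref{avg} applies with $b=\Delta/2$. The corrections are $O(\mu|x|)$ and $O(\mu|x|^2)$, and they cancel the terms of order $\eps$ in Lemma \ref{step}. What remains is
\begin{align*}
\tilde\zeta^+-\tilde\zeta&=O(\eta\eps h|x|/\Delta),\\
\tilde H^+-\tilde H&\le-\tfrac12\eta\gamma(Jx)^T\bar GJx+O\big(\eta(\gamma h+\eps h/\Delta)|x|^2\big).
\end{align*}
By \eqref{small}, this proves \eqref{goal} with $\tilde\sigma=(\tilde a,\tilde\zeta)$. Summing \eqref{Gdrift} gives $\|\tilde G_t-G(z_0)\|=O(\mu\Delta)$, which closes the added hypothesis.
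\end{proof}

For almost every $C$ we have $\Delta(G_\infty)>0$, so damping of order $m^{-2}$ suffices. Suppose instead that the frequencies are distinct but resonant, and that the pairs $(\theta_{j,0},\omega_{j,0})$ are i.i.d. For each resonant $k$, the central limit theorem gives a Gaussian limit for $\sqrt m\,k\cdot\nu(G(z_0))$. We call the weights \emph{nondegenerate} if these limits have positive variance. Then $1/\Delta$ is $O(\sqrt m)$ in probability, so damping of order $m^{-3/2}$ suffices.

\subsection{Growth Near Resonance}

Both lower bounds use the following game between linear networks:
$$\phi(w)=(w_0w_1,\,w_0w_2),\qquad\psi(w)=(w_0w_1,\,w_2w_3),$$
$$C=\begin{bmatrix}1/2&0\\0&1\end{bmatrix}R,\qquad R=\frac1{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad f_*=(0,1),\qquad g_*=\frac{(1,1)}{\sqrt2}.$$
This is a mean-matching GAN. The generator shifts centered noise by $f$, the data have mean $f_*$, and the discriminator is the linear functional with coefficients $C(g_*-g)$.

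In the \emph{independent initialization}, all weights are i.i.d.\ uniform with mean $0$ and variance $1/2$. In the \emph{orthogonal initialization}, we then replace the generator's $m\times2$ matrix $\mathsf W$ of weights $(w_1,w_2)$ by $\mathsf W(2\eps\mathsf W^T\mathsf W)^{-1/2}$, and rescale every other column of weights to squared norm $m/2$. Both satisfy our assumptions with $G_\infty=I$, and in both $x_0$ has a nondegenerate Gaussian limit. The second has $G(z_0)=I$ exactly.

Since $\nu(I)=(1/2,1)$, near $I$ we have $\Delta(G)=|\delta(G)|$, where $\delta=\nu_2-2\nu_1$. As in the linear model of \cite{catapult}, the outputs and kernels obey closed equations. Define
$$B(f,p)=2(f\cdot p)I+fp^T+pf^T,\qquad B'(g,p)=4\diag(g_1p_1,g_2p_2),$$
$$M(x)=\tfrac12\diag\big(B(f,f),B'(g,g)\big),\qquad \mathcal B(x)=DM[Jx]=\diag\big(B(f,-Cv),B'(g,C^Tu)\big).$$

\begin{lemma}\label{closed}
In this game, for small $\gamma$ and while $G$ and $x$ stay bounded, all four dynamics satisfy
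$$x^+-x=\eta GJx+O(\eta\gamma),\qquad G^+-G=\eta\eps\mathcal B(x)+O(\eta\gamma\eps).$$
\end{lemma}

\begin{proof}
We treat the generator, writing $\Gamma=D\phi^T$ and $\kappa=\Gamma^T\Gamma$. Here $\Gamma$ is linear, $\eps\sum|\theta_j|^2\le\operatorname{tr}K$, and differentiation gives $D\kappa(w)[\Gamma(w)p]=B(\phi(w),p)$.

Within distance $1$ of $z$, the quantities $Dx$, $V$ and $DV$ are bounded. So the second point $z'$ at which IU, PM or OMD evaluates $V$ satisfies $x(z')=x+O(\gamma)$ and $\theta_j'=\theta_j+O(\gamma\sqrt\eps|\theta_j|)$, by induction in the case of OMD. Therefore
$$\theta_j^+-\theta_j=\eta s_j\sqrt\eps\,\Gamma(\theta_j)p+O(\eta\gamma\eps|\theta_j|),$$
where $p=-Cv+O(\gamma)$ does not depend on $j$. The same holds for CO, since $\frac12\nabla|V|^2$ is $Dx^T$ times a bounded vector, plus a term whose $j$th component is $O(\eps|\theta_j|)$. Substitute this into the quadratic expressions $f=\sqrt\eps\sum s_j\phi(\theta_j)$ and $K=\eps\sum\kappa(\theta_j)$. The discriminator is identical, with $B'$ in place of $B$.
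\end{proof}

We will need the field $M(x)Jx$ in the coordinates at $G=I$, which are $X=\nu^{1/2}u$ and $Y=\nu^{1/2}Rv$. The field $\diag(M_1,M_2)Jx$ reads
$$\dot X=-(\nu^{1/2}M_1\nu^{1/2})Y,\qquad\dot Y=(\nu^{1/2}RM_2R^T\nu^{1/2})X.$$
For the part of $M(x)$ that is linear in $x$, the two matrices in parentheses are
\begin{equation}\label{lin}
\begin{bmatrix}X_2&X_1\\X_1&4X_2\end{bmatrix},\qquad\begin{bmatrix}Y_2&2Y_1\\2Y_1&2Y_2\end{bmatrix}.
\end{equation}
For the quadratic part they are
\begin{equation}\label{quad}
\begin{bmatrix}2X_1^2+X_2^2/2&X_1X_2\\X_1X_2&2X_1^2+2X_2^2\end{bmatrix},\qquad
\begin{bmatrix}Y_1^2+Y_2^2/2&2Y_1Y_2\\2Y_1Y_2&2Y_1^2+Y_2^2\end{bmatrix}.
\end{equation}
In the field given by \eqref{lin}, the coefficient of $\bar Z_1Z_2$ in $\dot Z_1$ is $-1/4$, and the coefficient of $Z_1^2$ in $\dot Z_2$ is $(2+i)/4$. Let $W=\bar Z_1^2Z_2$, so that $\Lie_0W=i\delta W$. Along this field, the terms of $\dot I_l$ in $W$ and $\bar W$ add up to $\re(\alpha_lW)$, and the mean of $\dot W$ is $F$, where
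\begin{equation}\label{coef}
\alpha_1=-\frac14,\qquad\alpha_2=\frac{2-i}4,\qquad F=-2I_1I_2+(2+i)I_1^2.
\end{equation}

\begin{theorem}\label{near}
Consider this game along a sequence $m\to\infty$ with $G(z_0)\to I$, $m\Delta\to\infty$, and $x_0$ tending to a point with $I_1I_2\ne0$. If $\gamma m^2\Delta\to0$, then $\sup_t|x_t|\to\infty$ for each of the four dynamics. In particular, under the independent initialization, $\gamma m^{3/2}\to0$ implies $\sup_t|x_t|\to\infty$ in probability.
\end{theorem}

\begin{proof}
Suppose not. Pass to a subsequence on which $x_t$ is uniformly bounded and $\delta(G(z_0))$ has a fixed sign $\pm$. We have $\gamma\ll\eps^2/\Delta\ll\eps\ll\Delta\ll1$. We use the slow time $s=t\eta\eps^2/\Delta$, restricted to an arbitrary fixed interval $[0,s_0]$.

\emph{The gap stays constant.} Solve $\Lie_0T=\mathcal B$ by $T=T_1+T_2$, where
$$T_1=\diag\big(B(f_*,K^{-1}u),B'(g_*,L^{-1}v)\big)$$
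and $T_2$ is the hat of $\diag(B(u,-Cv),B'(v,C^Tu))$. The polynomial $T_2$ is quadratic, smooth in $G$ near $I$, and even in both $u$ and $v$. For $\tilde G=G-\eps T(G,x)$, Lemma \ref{closed} gives
\begin{align}
\tilde G^+-\tilde G&=-\eta\eps^2D_GT[\mathcal B]+O(\eta\eps(\gamma+\eps^2)),\label{Gt}\\
x^+-x&=\eta\tilde GJx+\eta\eps\,TJx+O(\eta(\gamma+\eps^2)).\label{xt}
\end{align}
Here and below, all functions of the kernel are evaluated at $\tilde G$.

Stop the iteration if $\tilde G$ leaves a ball of radius $c_0\Delta$ around $G(z_0)$, with $c_0$ as in Theorem \ref{upper}. Until then, Lemma \ref{avg} applies with $b=\Delta/2$ to any polynomial $P$ of mean zero and degree at most five, because the only small divisors of these orders are $\pm\delta$. Summing its conclusion gives
\begin{equation}\label{ergodic}
\frac{\eta\eps^2}\Delta\sum_{t'<t}P(\tilde G_{t'},x_{t'})=O\Big(\frac{\eps^2}{\Delta^2}+\frac{s_0h}\Delta\Big)=o(1).
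\end{equation}
The polynomial $D_GT[\mathcal B]$ is split: the term from differentiating in $K$ is odd in $v$, and the term from differentiating in $L$ is odd in $u$. So \eqref{Gt} and \eqref{ergodic} give $\tilde G_t-G(z_0)=o(\Delta)$. Thus the iteration is not stopped on $[0,s_0]$, and $\delta=\pm\Delta(1+o(1))$ throughout.

\emph{The amplitudes drift.} Let $P^{(l)}=D_xI_l[TJx]$. The function $I_l$ is a quadratic form in $u$ plus one in $v$. The first block of $T$ is even in $v$ and the second is even in $u$, so $P^{(l)}$ is split. It has terms of degrees three and four, and the only ones with a small divisor are $\re(\alpha_l(\tilde G)W)$. At $G=I$, the polynomial $T_1$ is the linear part of $M$, so $\alpha_l(I)$ is given by \eqref{coef}.

Consequently $\widehat{P^{(l)}}$ equals $\im(\alpha_lW)/\delta$ plus a polynomial with uniformly smooth coefficients. Put $\tilde I_l=I_l-\eps\widehat{P^{(l)}}=I_l+o(1)$. By \eqref{Gt} and \eqref{xt},
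$$\tilde I_l^+-\tilde I_l=-\frac{\eta\eps^2}\delta\im\big(\alpha_lD_xW[TJx]\big)+O\Big(\eta\Big(\gamma+\eps^2+\frac{\eps^3}{\Delta^2}\Big)\Big).$$
The error is $o(\eta\eps^2/\Delta)$. By \eqref{ergodic}, when summing we may replace $D_xW[TJx]$ by its mean. Its part of degree five has mean zero, and its part of degree four has mean $F+o(1)$.

After interpolation, the $\tilde I_l$ are uniformly Lipschitz in $s$. A subsequence therefore converges to a solution of $dI_l/ds=\mp\im(\alpha_lF)$, that is,
$$\frac{dI_1}{ds}=\pm\frac{I_1^2}4,\qquad\frac{dI_2}{ds}=\mp\frac{I_1I_2}2.$$
With the upper sign, $I_1$ blows up at $s=4/I_1(0)$. With the lower sign, $I_2(s)=I_2(0)(1+I_1(0)s/4)^2$. Both contradict the bound on $x_t$ once $s_0$ is large.

\emph{Independent weights.} To first order, $\nu_l$ changes by $\frac12\nu_l\big((K-I)_{ll}+(R(L-I)R^T)_{ll}\big)$. The matrix $L$ is diagonal, so $RLR^T$ has equal diagonal entries. Hence
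$$\delta=\tfrac12(K_{22}-K_{11})+O(\|G-I\|^2).$$
At initialization, $K_{22}-K_{11}$ is an average of $m$ independent copies of $w_2^2-w_1^2$. Thus $(\sqrt m\,\delta,x_0,G(z_0))$ converges in law, and the limit almost surely has a nonzero first entry and $I_1I_2\ne0$. Apply the first statement in a Skorokhod representation.
\end{proof}

Every rate $1/m\ll\Delta\ll1$ occurs, by rescaling one column of $\mathsf W$ in the orthogonal initialization. So the dependence on $\Delta$ in Theorem \ref{upper} is sharp across this range.

\subsection{Growth at Exact Resonance}

\begin{theorem}\label{exact}
In the same game under the orthogonal initialization, $\gamma m\to0$ implies $\sup_t|x_t|\to\infty$ in probability for each of the four dynamics.
\end{theorem}

\begin{proof}
Write $G=I+\eps(M(x)+\Xi)$, so that $\Xi_0=-M(x_0)$. While $x$ and $\Xi$ are bounded, Lemma \ref{closed} gives
$$x^+-x=\eta Jx+\eta\eps(M+\Xi)Jx+o(\eta\eps),\qquad \Xi^+-\Xi=-\eta\eps\,DM[(M+\Xi)Jx]+o(\eta\eps).$$
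The flow $e^{\tau J}$ has period $4\pi$. In the variables $y=(e^{-t\eta J}x_t,\Xi_t)$, this is an Euler scheme with error $o(\eta\eps)$ per step for an equation $dy/d\tau=\eps\mathcal F(\tau,y)$, where $\mathcal F$ is smooth and periodic in $\tau$.

The periodic averaging theorem \cite[Chapter 2]{svm} says that replacing $\mathcal F$ by its average over $\tau$ changes the solution by $O(\eps)$ for $\tau\le s_0/\eps$, provided the averaged solution stays in a compact set. With Gronwall's inequality, the iterates are within $o(1)$ of the averaged solution on any such interval, locally uniformly in $x_0$. Since $x_0$ has a limiting density, it suffices to show that the averaged solution is unbounded for almost every $x_0$.

\emph{The averaged system.} The variable $\Xi$ is constant in it. Indeed, $DM[\Xi Jx]$ is split and of degree at most two, so its average over a period is zero. The remaining term $DM[MJx]$ is the derivative along $\dot x=Jx$ of
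$$\diag\big(|f|^4I+|f|^2ff^T,\ 2\diag(g_1^4,g_2^4)\big).$$

In the time $s=\eps\tau$, the averaged equations for $x$ are
\begin{equation}\label{wave}
Z_1'=i\Omega_1Z_1-\tfrac14\bar Z_1Z_2,\qquad Z_2'=i\Omega_2Z_2+\tfrac{2+i}4Z_1^2.
\end{equation}
The quadratic terms come from \eqref{lin}. In \eqref{quad}, a term $X_j^2$ or $Y_j^2$ in the $l$th diagonal entry adds $I_j/4$ to $\Omega_l$ if $j=l$, and $I_j/2$ otherwise. The off-diagonal entries add nothing. Hence
$$\Omega_1=\lambda_1+\tfrac34I_1+\tfrac12I_2,\qquad\Omega_2=\lambda_2+2I_1+\tfrac34I_2,$$
where $\lambda_l$ is half the sum of the $l$th diagonal entries of the two matrices that represent the constant $M(0)-M(x_0)$. Put $\lambda=\lambda_2-2\lambda_1$. By \eqref{lin}, $\lambda=\lambda(x_0)$ is a polynomial in $x_0$ with linear part $-X_2$.

The system \eqref{wave} commutes with the rotations $R_\varphi(Z_1,Z_2)=(e^{i\varphi}Z_1,e^{2i\varphi}Z_2)$. Passing to a rotating frame, we may take $\lambda_1=0$ and $\lambda_2=\lambda$.

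\emph{An increasing quantity.} Let $\chi=2I_1-I_2$. Then
$$W'=i(\lambda+\chi/4)W+F,\qquad\chi'=-\re W-\tfrac14\im W.$$
It follows that
$$\Psi=\im W-\tfrac14\re W+\lambda\chi+\tfrac18\chi^2\qquad\text{satisfies}\qquad\Psi'=\im F-\tfrac14\re F=\tfrac12I_1(I_1+I_2).$$
So no point with $I_1>0$ is recurrent. On the other hand, \eqref{wave} is divergence free. The points whose forward orbit stays in a given ball form a forward invariant set of finite volume, and by Poincar\'e's theorem almost all of them are recurrent. For each fixed $\lambda$, the points with bounded forward orbit therefore form a null set.

\emph{The dependence of $\lambda$ on $x_0$.} Let $\mathcal N$ be the set of pairs $(x,\lambda)$ with bounded forward orbit. By Fubini's theorem, its section $\mathcal N_x$ is null for almost every $x$. By symmetry, $\mathcal N_{R_\varphi x}=\mathcal N_x$. Therefore
$$\operatorname{vol}\{x:\lambda(x)\in\mathcal N_x\}=\int\frac1{2\pi}\int_0^{2\pi}\mathbf 1\{\lambda(R_\varphi x)\in\mathcal N_x\}\,d\varphi\,dx.$$
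Since $\lambda$ has a nonzero linear part, $\varphi\mapsto\lambda(R_\varphi x)$ is a nonconstant trigonometric polynomial for almost every $x$. Preimages of null sets under such a map are null, so the volume is zero.
\end{proof}

\section{A Note on Linear Discriminators}

Analyses of wide GANs often take the discriminator to be linear in its weights, as in \cite{balaji}. For almost every game, this simplification removes the threshold at every polynomial order.

\begin{theorem}
Suppose $\psi$ is linear and the frequencies of $G_\infty$ are linearly independent over $\mathbb Q$. For every $N$, the conclusion of Theorem \ref{upper} holds for $m^{-N}\le\gamma\le1/A$ once $m$ is large enough.
\end{theorem}

\begin{proof}
The discriminator's $a$ and $\zeta$ are now constant along $\Lie$, and $\Lie v=LC^Tu$ with $L$ constant. All generator components are linear in $v$. Hence the reflection $v\mapsto-v$ reverses every $\Lie_j$.

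Starting from $P^{[0]}=\sigma$ or $P^{[0]}=H$, define $P^{[j]}$ to be minus the hat, taken at $\bar G$, of $\sum_{l=1}^j\Lie_lP^{[j-l]}$. By induction this sum is odd in $v$, so its mean is zero and $P^{[j]}$ is even in $v$. Only finitely many divisors occur for $j\le N$, and they are bounded below in a small ball around $G_\infty$. For $j\ge1$, the polynomial $P^{[j]}$ vanishes at $x=0$ to order $r$, where $r=1$ for $\sigma$ and $r=2$ for $H$.

The sum $\tilde P=\sum_{j\le N}\eps^jP^{[j]}$ satisfies
$$\Lie\tilde P=O(\eps^{N+1}|x|^r)=O(\gamma\eps|x|^r).$$
By Lemma \ref{step}, the increment of each correction $\eps^jP^{[j]}$ is $\eta\Lie(\eps^jP^{[j]})+O(\eta\gamma\eps|x|^r)$. The resulting $\tilde\sigma$ and $\tilde H$ therefore satisfy \eqref{goal}, and the induction in Theorem \ref{upper} applies.
\end{proof}

\section{Future Work}

Repeated frequencies arise naturally when a network has several exchangeable outputs. For these we only prove that damping of order $1/m$ suffices. The first correction in Theorem \ref{upper} then has a small divisor, so the kernel may drift as far as its initial sampling error. We do not know whether independent weights still lower the threshold.

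We also do not know what happens after the growth in Theorems \ref{near} and \ref{exact}, since the proofs follow the iterate only until it leaves a large fixed ball. Finally, our expansion uses two layers and smoothness. Finding the corresponding exponents for deep ReLU networks would need a different argument.

\end{document}
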